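# The Resolution Limit of Learning Cartesian Product Graphs with an Unknown Low-Pass Filter

Claude

*Autonomous unpublished manuscript*

## Abstract

Smooth graph signals are commonly modeled as white noise passed through a low-pass filter. For one known filter, Shi and Mishne proved that a Cartesian product Laplacian can be learned consistently. We determine how far this guarantee extends when the filter is only known to be low-pass. A single graph is then ambiguous up to a constant relative error. A product of $K$ graphs with $q$ nonzero eigenvalues each is not identifiable either, but for random spectra its ambiguity is only

$$q^{-(2K-1)}\exp\Big((1+o(1))\sqrt{2\log(2K-1)\log q}\Big).$$

We prove the lower bound by constructing a second product graph that generates exactly the same signals. A linear program with no tuning parameter attains the upper bound. For two dense factors, it also matches the known-filter rate of Shi and Mishne until that rate comes near the limit. We further find the exact order of the ambiguity for worst-case spectra.

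## 1 Introduction

Graph signal processing (GSP) analyzes data through the spectrum of a graph Laplacian, and the graph often has to be inferred from the data. The usual premise is that the signals are smooth, meaning that their power decreases with the graph frequency. For multi-way data, such as sensor readings over time, it is natural to ask that the graph be a Cartesian product with one factor for each mode.

Shi and Mishne (2024) gave this problem a statistical foundation. They take the signal covariance to be the pseudo-inverse of the product Laplacian and prove that the penalized maximum likelihood estimator (MLE) is consistent. Their model says more than smoothness does: it fixes the power at frequency $t$ to be exactly $1/t$. Heat diffusion, Tikhonov smoothing and additive sensor noise all produce smooth signals that violate it.

We ask how much of the guarantee survives if the power is an unknown decreasing function of the frequency. The data then reveal the eigenvectors of the Laplacian and the *order* of its eigenvalues. For a single graph, the order says little. The eigenvalues of a product, however, are sums of factor eigenvalues, and the order of so many sums constrains the summands tightly. We measure how tightly.

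Our contributions are the following.

- We prove that consistency does not extend to unknown filters, and we locate the resulting error floor for random spectra, including the constant in its second-order term. For two factors it is $q^{-3}\exp((1+o(1))\sqrt{2\log 3\log q})$.
- We give a polynomial-time estimator that reaches the floor. From $n$ signals, its relative error is $O(\sqrt{\log q/n}+q^{-(2K-1)+\kappa})$ for every fixed $\kappa>0$.
- We show that the worst-case floor has order $\delta$ for spectra with gaps of size $\delta$. We also show that the floor jumps to a constant when the ratio of the extreme nonzero factor eigenvalues falls below $K/(K-1)$.

The lower bounds concern identifiability, so they apply to every estimator and every sample size. They use graphs with positive weights on all node pairs, and filters that are bi-Lipschitz but not smooth. Prior knowledge of sparsity, or of bounded higher derivatives of the filter, leads to a different problem.

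### 1.1 Related Work

In **GSP**, Segarra et al. (2017) and Pasdeloup et al. (2018) handle an unknown filter by estimating the eigenvectors and then selecting eigenvalues with a criterion such as sparsity. Egilmez et al. (2019) treat parametric families of filters. Spectral templates were carried over to product graphs by Einizade and Sardouie (2023) and Zhang et al. (2022), and arXiv:2510.09199 studies stationary signals on products. We use no selection criterion and bound the whole set of product graphs that explain the data.

In **graphical models (GM)**, the precision matrix is itself the parameter, so the filter is known. Ying et al. (2021) give rates for a single Laplacian, and Greenewald et al. (2019) for Kronecker sums. The closest work is Shi and Mishne (2024). For factors of sizes $p_1,p_2$ and a product with $p$ nodes and $s$ edges, their proof bounds the Frobenius error by $C\sqrt{s\log p/(n\min(p_1,p_2))}$. For two dense factors of size about $q$, this is a relative error of order $\sqrt{\log q/n}$.

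In **measurement theory and combinatorics**, recovering summands from the order of their sums is known as conjoint measurement (Luce and Tukey, 1964), and fitting such models by linear programming goes back at least to Srinivasan and Shocker (1973). Fredman (1976) and Araujo et al. (2023) count the possible orders of $X+Y$. Such counts control the volume of a typical set of vectors sharing an order, but not its diameter.

For the related problem of ordinal embedding, Arias-Castro (2017) and Ellenberg and Jain (2019) bound the error by the largest gap, as our Theorem 4 does. The latter authors also ask whether the set of compatible configurations is typically round or pointed. Conlon and Gowers (2017) prove an exact, algebraic form of rigidity: Freiman homomorphisms on a random subset of $\mathbb Z_N$ of size $C(N\log N)^{1/3}$ are affine. Their threshold suggests a floor of $q^{-3}\log q$ for two factors. Theorem 2 shows that this guess is too small by more than any power of $\log q$.

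## 2 Background

The number of factors $K\ge2$ is fixed. Each factor has $q+1$ nodes, and we write

$$p=(q+1)^K,\qquad b=2K-1,\qquad \ell=\log q,\qquad P=I-\tfrac1{q+1}\mathbf 1\mathbf 1^T.$$

Logarithms are natural. The symbols $\otimes$ and $\oplus$ denote the Kronecker product and sum, and $e_v$ is a coordinate vector. $\operatorname{Var}_U$ is the variance under the uniform distribution on a finite set $U$. The constants $c,C>0$ may depend on $K$ and on the quantities $z$, $B$ and $\rho_k$ introduced below. "With high probability" means with probability tending to one as $q\to\infty$.

### 2.1 Preliminaries

A *product Laplacian* is a matrix $L=L_1\oplus\dots\oplus L_K$, where each $L_k$ is the combinatorial Laplacian of a connected weighted graph. Write

$$L_k=\sum_{v\in V_k}\lambda_vu_vu_v^T,$$

with disjoint index sets $V_k$ whose union is $V$. The index $o_k\in V_k$ of the zero eigenvalue is called a *root*. Removing the roots gives $V_k^\circ$ and $V^\circ$.

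For $\mathbf i\in V_1\times\dots\times V_K$ and $y\in\mathbb R^V$, put $y_{\mathbf i}=\sum_k y_{i_k}$. The eigenpairs of $L$ are $\lambda_{\mathbf i}$ and $u_{\mathbf i}=\bigotimes_k u_{i_k}$. The zero eigenvalue has index $\mathbf o=(o_1,\dots,o_K)$.

**Definition 2.1.** A *comparison* is a nonzero vector $a=\sum_k(e_{i_k}-e_{j_k})\in\mathbb R^V$. Its *gap* is $g(a)=\langle a,\lambda\rangle=\lambda_{\mathbf i}-\lambda_{\mathbf j}$.

An unknown filter absorbs the scale of $L$, so we normalize by the mean eigenvalue $\tau=\operatorname{Tr}(L)/p=\sum_v\lambda_v/(q+1)$:

$$\operatorname{dist}(L,L')=p^{-1/2}\,\|L/\tau-L'/\tau'\|_F .$$

Under assumption (A1) below, this is the Rel-Err of Shi and Mishne up to constant factors. If $L$ and $L'$ have the same factor eigenvectors, then $\operatorname{dist}^2=\sum_k\operatorname{Var}_{V_k}(\lambda/\tau-\lambda'/\tau')$. In particular, if $\lambda'-\lambda$ is also constant on a set $U\subseteq V_k$, then

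$$\operatorname{dist}(L,L')^2\ \ge\ \frac{|U|}{q+1}\Big(\frac1\tau-\frac1{\tau'}\Big)^2\operatorname{Var}_U(\lambda).\tag{1}$$

### 2.2 Smoothness Prior

A *low-pass response* is a strictly decreasing function $h:(0,\infty)\to(0,\infty)$. We observe $n$ independent centered signals

$$x_1,\dots,x_n\sim\mathcal N(0,h(L)),\qquad h(L)=\sum_{\mathbf i\ne\mathbf o}h(\lambda_{\mathbf i})u_{\mathbf i}u_{\mathbf i}^T.$$

These are outputs of the filter $\sqrt h$. We call $h$ *$B$-regular* if $h(1)\le B$ and

$$B^{-1}(t-s)\le h(s)-h(t)\le B(t-s)\qquad\text{for } 1\le s\le t\le Kz,$$

where $z$ bounds the factor eigenvalues. The model of Shi and Mishne is $h(t)=1/t$. This response is regular, and so are $e^{-\beta t}$, $(1+\beta t)^{-2}$ and $1/t+\sigma^2$.

## 3 Product Graph Learning with an Unknown Filter

### 3.1 Twins and Resolution

**Definition 3.1.** A product Laplacian $L'$ is a *twin* of $L$ if $h'(L')=h(L)$ for some low-pass response $h'$. The *resolution* of $L$ is

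$$\operatorname{res}(L)=\sup\{\operatorname{dist}(L,L'):L'\text{ is a twin of }L\}.$$

**GSP Interpretation:** Twins have the same Fourier modes and rank them in the same order. The resolution therefore does not depend on $h$.

**GM Interpretation:** Twins give the same distribution to the data. Under one of the two models, any estimator has error at least $\operatorname{dist}(L,L')/2$ with probability at least $1/2$, whatever the value of $n$.

### 3.2 Ordinal Graph Learning

Our estimator finds the Fourier modes from mode-wise Gram matrices and ranks the modes by their power. It then looks for factor eigenvalues whose sums respect the ranking. Let $X_j^{(k)}$ be the mode-$k$ unfolding of $x_j$, a matrix with $q+1$ rows.

> **Algorithm 1** (Ordinal Graph Learning)
>
> **Input:** signals $x_1,\dots,x_n$, split into two halves.
>
> 1. Let $S_k$ be the average of $\frac{q+1}{p}PX_j^{(k)}X_j^{(k)T}P$ over the first half. Compute an orthonormal eigenbasis $\{\hat u_v:v\in V_k^\circ\}$ of $S_k$ on $\mathbf 1^\perp$, and set $\hat u_{o_k}=\mathbf 1/\sqrt{q+1}$.
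> 2. For $\mathbf i\ne\mathbf o$, let $\Gamma_{\mathbf i}$ be the average of $\langle \hat u_{\mathbf i},x_j\rangle^2$ over the second half.
> 3. Minimize $t\ge0$ over $y\in\mathbb R_+^V$ with $y_{o_k}=0$ and $\sum_vy_v=Kq$, subject to $y_{\mathbf i}\le y_{\mathbf j}+t$ whenever $\Gamma_{\mathbf i}\ge\Gamma_{\mathbf j}$.
>
> **Output:** $\hat L=\bigoplus_k\hat L_k$, where $\hat L_k=\sum_{v\in V_k}y_v\hat u_v\hat u_v^T$.

To enforce the Laplacian constraints, one can project $\hat L$ onto the closed convex set of Kronecker sums of Laplacians with the same trace. This does not increase the error.

Both twins and the output of the algorithm can be studied through one notion.

**Definition 3.2.** A vector $y\in\mathbb R_+^V$ is *$\epsilon$-compatible* if it vanishes at the roots, $\sum_v y_v=\sum_v\lambda_v$, and $\langle a,y\rangle\ge-\epsilon$ for every comparison with $g(a)>\epsilon$.

**Lemma 1 (Reduction to Order).** *Suppose the nonzero factor eigenvalues lie in $[1,z]$.*

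*(a) Every twin $L'$, after rescaling, has factors $\sum_{v\in V_k}y_vu_vu_v^T$ for a $0$-compatible $y$. Moreover, $\operatorname{dist}(L,L')\le K\|y-\lambda\|_\infty$.*

*(b) Let $h$ be $B$-regular and $n\ge C\ell$. With probability at least $1-1/q$, the vector $y$ of Algorithm 1, after rescaling and relabeling, is $\epsilon_n$-compatible for $\epsilon_n=C\sqrt{\ell/n}$. Moreover, $\operatorname{dist}(L,\hat L)\le C(\|y-\lambda\|_\infty+n^{-1/2})$.*

## 4 Theoretical Results

We use two assumptions on the true graph.

- **(A1)** The nonzero factor eigenvalues lie in $[1,z]$, for a fixed $z>K/(K-1)$.
- **(A2)** The eigenvalues $\lambda_v$, $v\in V^\circ$, are independent. Those of $L_k$ have a fixed density $\rho_k$ on $[1,z]$ that is bounded away from $0$ and $\infty$. The eigenvectors are arbitrary and may depend on the eigenvalues.

Up to scale, (A1) is the spectral assumption of Shi and Mishne. Assumption (A2) describes a spectrum with no arithmetic structure. Section 5 shows that every draw is realized by a graph, and that the bound on $z$ is necessary. Put

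$$\Delta_q=q^{-b}\exp\Big(\sqrt{2\log b\,\log q}\Big).$$

**Theorem 2 (Resolution Limit).** *Under (A1) and (A2), the following hold with high probability.*

*(a) $\operatorname{res}(L)\le C(\log q)^{5/2}\,\Delta_q$.*

*(b) If every node pair in every factor has weight at least $q^{-2}$, then $L$ has a twin $L'$ with*

$$\operatorname{dist}(L,L')\ge \exp\big(-C(\log q)^{1/4}\big)\,\Delta_q .$$

*This twin satisfies (A1), and its response is $2B$-regular whenever $h$ is $B$-regular.*

The following heuristic explains $\Delta_q$. An eigenvalue takes part in about $q^b$ comparisons, so moving it by $dq^{-b}$ reverses about $d$ of them. Each reversal can be undone by moving the other $b$ eigenvalues of that comparison $1/b$ times as far. These moves cause fewer reversals each, and so on. The cascade involves about

$$d\cdot\frac db\cdot\frac d{b^2}\cdots\approx\exp\Big(\frac{\log^2d}{2\log b}\Big)$$

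eigenvalues. It can be completed as long as this number is below $q$.

Such a cascade moves few eigenvalues, and by itself it would be almost invisible in the Frobenius norm. The zero eigenvalue of a Laplacian changes this. Moving a root is the same as moving all other eigenvalues of that factor in the opposite direction. Our twin thus lowers all edge weights by a common amount and hides the change behind a cascade.

**Theorem 3 (Convergence Rate).** *Assume (A1) and (A2), let $h$ be $B$-regular, and let $n/\log q\to\infty$. For every fixed $\kappa>0$, with high probability,*

$$\operatorname{dist}(L,\hat L)\le C_\kappa\Big(\sqrt{\frac{\log q}{n}}+q^{-b+\kappa}\Big).$$

*If $n\ge q^{2b+1}$, then $\operatorname{dist}(L,\hat L)\le C(\log q)^{5/2}\Delta_q$ with high probability.*

For two dense factors, the rate that Shi and Mishne prove with a known filter is therefore available with an unknown one, for all $n$ up to $q^{6-2\kappa}$. By Theorem 2(b), no estimator can keep that rate at both $L$ and its twin once $n\ge q^6$. We do not claim that the sampling term is optimal, and for sparse factors their rate is smaller.

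Without (A2), the floor can be much higher. Call $L$ *$\delta$-dense* if every point of $[1,z]$ is within $\delta$ of a nonzero eigenvalue of each factor.

**Theorem 4 (Worst-Case Resolution).** *Assume (A1) and let $\delta\le c$.*

*(a) If $L$ is $\delta$-dense, then $\operatorname{res}(L)\le C\delta$. If also $h$ is $B$-regular and $n\ge C\log q$, then $\operatorname{dist}(L,\hat L)\le C(\sqrt{\log q/n}+\delta)$ with probability at least $1-1/q$.*

*(b) For every $q\ge4z/\delta$, there are $\delta$-dense twins satisfying (A1) at distance at least $c\delta$. Given a $B$-regular response for the first, the second has a $2B$-regular response.*

Random spectra have largest gap of order $(\log q)/q$. Theorem 2 thus improves on this gap bound by a factor of $q^{2K-2-o(1)}$. All proofs are in the supplement.

## 5 Examples

### 5.1 Graphs with a Prescribed Spectrum

Let $0=t_0<1\le t_1\le\dots\le t_q$. Let $P_j$ be the orthogonal projection onto the zero-sum vectors supported on the first $q+2-j$ nodes. It is the Laplacian of a clique with weights $1/(q+2-j)$. The ranges are nested, so $\sum_{j=1}^q(t_j-t_{j-1})P_j$ is a Laplacian with nonzero eigenvalues $t_1,\dots,t_q$. All its weights are at least $1/(q+1)$.

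Hence every draw in (A2) is realized by graphs that meet the condition of Theorem 2(b). The construction is a special case of that of Soules (1983).

### 5.2 A Single Graph

For any connected graph, $(I+L)^{-1}$ is entrywise positive and has unit row sums. Hence $L'=I-(I+L)^{-1}$ is a Laplacian. Its eigenvalues $\lambda/(1+\lambda)$ are in the same order as those of $L$, so it explains the same data with another response. For a spectrum as in (A2), the two graphs are at constant distance, because $t/(1+t)$ is not proportional to $t$. The product structure is therefore essential for our upper bounds.

### 5.3 Narrow Spectra

Suppose that (A2) holds with $1<z\le K/(K-1)$. A sum with $m\ge1$ nonzero terms lies almost surely in $(m,mz)$, and these intervals are disjoint for $m=1,\dots,K$. Adding $P$ to every factor raises such a sum by $m$, so it preserves the order and produces a twin. By (1), $\operatorname{res}(L)\ge c$ with high probability. The threshold in (A1) is thus exact.

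## 6 Conclusions

Consistent learning of Cartesian product Laplacians does not extend from a known filter to all low-pass filters. For random spectra it fails only at the scale $\Delta_q$, which a linear program reaches. For spectra on a lattice it can fail at the scale of the gaps, and for narrow spectra at constant scale. We have not treated factors of very different sizes, or the dependent spectra of standard random graph models.

---

# Supplementary Materials

## 1 Proofs of the Theorems and Lemmas

Besides standard scalar concentration bounds, we use the matrix Bernstein inequality (Tropp, 2012). Let $Z_j$ be independent centered $m_1\times m_2$ matrices with $\|Z_j\|_2\le A$. If $\|\sum\mathbb EZ_jZ_j^T\|_2$ and $\|\sum\mathbb EZ_j^TZ_j\|_2$ are at most $s^2$, then

$$\mathbb P\Big\{\Big\|\sum_j Z_j\Big\|_2\ge t\Big\}\le(m_1+m_2)\exp\Big(-\frac{t^2/2}{s^2+At/3}\Big).$$

### 1.1 Proof of Lemma 1: Reduction to Order

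Let $H_k(t)$ be the average of $h(t+\sum_{l\ne k}\lambda_{i_l})$ over all $(i_l)_{l\ne k}$. Then

$$\mathbb ES_k=\sum_{v\in V_k^\circ}H_k(\lambda_v)u_vu_v^T .$$

The function $H_k$ is strictly decreasing. If $h$ is $B$-regular, then $H_k$ is bi-Lipschitz on $[1,z]$ with constant $B$. Also $\tau\ge1$, so two Kronecker sums with the same trace satisfy

$$\operatorname{dist}(L,L')\le\sum_k\|L_k-L_k'\|_F/\sqrt{q+1}.\tag{2}$$

**Part (a).** The eigenspaces of $L_k$ in $\mathbf 1^\perp$ are those of $\mathbb ES_k$, and the same holds for $L_k'$. Hence $L_k'=\sum y_vu_vu_v^T$, with $h'(y_{\mathbf i})=h(\lambda_{\mathbf i})$ for $\mathbf i\neq\mathbf o$. It follows that $\lambda_{\mathbf i}>\lambda_{\mathbf j}$ implies $y_{\mathbf i}>y_{\mathbf j}$, the case $\mathbf j=\mathbf o$ being trivial. Rescale $y$ and apply (2).

**Part (b).** For a unit vector $u\perp\mathbf 1$, the quantity $u^TS_ku$ is a weighted sum of $N\ge cnq$ independent $\chi_1^2$ variables with weights in $[0,B/N]$. Bernstein's inequality and a $1/4$-net of size $9^q$ give $\|S_k-\mathbb ES_k\|_2\le C/\sqrt n$ for all $k$, with probability at least $1-1/(2q)$.

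Match the eigenvectors of $S_k$ and $\mathbb ES_k$ in the order of their eigenvalues. Weyl's inequality gives $\|(\mathbb ES_k-H_k(\lambda_v)I)\hat u_v\|_2\le C/\sqrt n$ for $v\in V_k^\circ$. Since $H_k$ is bi-Lipschitz,

$$\|(L_k-\lambda_vI)\hat u_v\|_2\le C/\sqrt n,\qquad\text{and hence}\qquad\|(L-\lambda_{\mathbf i}I)\hat u_{\mathbf i}\|_2\le C/\sqrt n.\tag{3}$$

For $\mathbf i\ne\mathbf o$ we have $\hat u_{\mathbf i}\perp\mathbf 1$, so $|\hat u_{\mathbf i}^Th(L)\hat u_{\mathbf i}-h(\lambda_{\mathbf i})|\le C/\sqrt n$. Condition on the first half of the sample. A $\chi^2$ tail bound and a union bound give

$$\max_{\mathbf i\ne\mathbf o}|\Gamma_{\mathbf i}-h(\lambda_{\mathbf i})|\le\epsilon_n/(2B)$$

with probability at least $1-1/(2q)$. On this event, $\Gamma_{\mathbf i}\ge\Gamma_{\mathbf j}$ implies $\lambda_{\mathbf i}\le\lambda_{\mathbf j}+\epsilon_n$.

Rescale the linear program so that $\sum y_v=\sum\lambda_v$. Then $(\lambda,\epsilon_n)$ is feasible, so the optimal $t$ is at most $\epsilon_n$. Suppose $\lambda_{\mathbf i}-\lambda_{\mathbf j}>\epsilon_n$. Either $\mathbf j=\mathbf o$ or $\Gamma_{\mathbf j}>\Gamma_{\mathbf i}$, and in both cases $y_{\mathbf i}-y_{\mathbf j}\ge-\epsilon_n$. This is compatibility. The error bound follows from (2), (3) and $\|\hat L_k-L_k\|_F^2=\sum_{v\in V_k}\|(y_vI-L_k)\hat u_v\|_2^2$. ∎

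### 1.2 Two Lemmas on Near Ties

Assume (A1) and (A2), and let $\epsilon=\epsilon_q\ge0$ be deterministic with $\epsilon\to0$. Before the eigenvalues are drawn, split each $V_k^\circ$ into *classes* $A_{2k-1}$ and $A_{2k}$ of sizes $\lfloor q/2\rfloor$ and $\lceil q/2\rceil$. A *pattern* is a vector $\sigma\in\{\pm1\}^{2K}$ with $\sigma_{2k}=-\sigma_{2k-1}$.

For $\ell^2\le d\le\sqrt q$, put $\eta=dq^{-b}$ and

$$E^\sigma=\Big\{a=\sum_{r=1}^{2K}\sigma_re_{v_r}\ :\ v_r\in A_r,\ \ \epsilon<g(a)\le\epsilon+\eta\Big\},\qquad E_d=\bigcup_\sigma E^\sigma .$$

For $r\ne s$, let $N_{rs}^\sigma$ be the $A_r\times A_s$ matrix whose $(u,v)$ entry counts the members of $E^\sigma$ that contain both $u$ and $v$.

Let $\xi_r$ be independent variables, each with the density of its class. We define two functions.

- $w_r(t)$ is the density of $\sum_{j\ne r}\sigma_j\xi_j$ at $-\sigma_rt$.
- $\phi_{rs}^\sigma(t,t')$ is the density of $\sum_{j\ne r,s}\sigma_j\xi_j$ at $-\sigma_rt-\sigma_st'$.

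Both come from convolutions of at least two bounded densities, so they are bounded and uniformly continuous. The function $w_r$ does not depend on $\sigma$, since $\xi_{2k-1}-\xi_{2k}$ is symmetric. It is positive on $(1-(K-1)(z-1),\ z+(K-1)(z-1))$. By (A1), this interval contains $[0,z]$.

**Lemma 5 (Regularity).** *For each such $d$, the following hold with probability $1-O(1/q)$, with uniform error terms.*

1. *Each $v\in A_r$ lies in $2^{-b}d\,(w_r(\lambda_v)+o(1))$ members of each $E^\sigma$.*
2. *$\|N^\sigma_{rs}-\bar N^\sigma_{rs}\|_2\le C\sqrt{d\ell}$ for a matrix $\bar N_{rs}^\sigma$ with entries $2^{1-b}(d/q)(\phi^\sigma_{rs}(\lambda_u,\lambda_v)+o(1))$.*
3. *Each root appears with each sign in a comparison whose gap is in $(\epsilon,\epsilon+\eta]$ and whose other $b$ indices are in $V^\circ$.*

*Proof.* As in Conlon and Gowers (2017, Section 4), we first bound numbers of representations and then expose one class last.

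**Few representations.** Choose $j\le b-1$ classes and a sign for each, and form all signed sums with one eigenvalue from each chosen class. We claim that, with probability $1-O(1/q)$, every interval of length $\eta$ contains at most $C$ of these sums.

The claim is trivial for $j=0$. For the inductive step, cover the range of the sums by $O(q^b)$ fixed intervals of length $\eta$, and condition on the first $j-1$ classes. The indices of the last class contribute to a given interval independently, each with probability at most $Cq^{j-1}\eta$. Since $q^j\eta\le q^{-1/2}$, the probability that $2b+2$ of them contribute is $O(q^{-b-1})$. By induction, each contributes at most $C$ sums. A union bound proves the claim.

**Pair counts.** Fix $\sigma,r,s$ and a third class $r'$. Condition on the eigenvalues outside $A_{r'}$, and suppose they satisfy the claim. Write $N_{rs}^\sigma=\sum_{x\in A_{r'}}Z_x$, where $Z_x$ counts the comparisons containing $x$. Let $\bar N$ be the conditional mean of this sum.

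The $Z_x$ are independent and nonnegative. By the claim, their row and column sums are at most $C$, so $\|Z_x\|_2\le C$. The entries of $\bar N$ are at most $Cq^{b-1}\eta=Cd/q$. Each row sum of $\sum_x\mathbb EZ_xZ_x^T$ is at most $C$ times a row sum of $\bar N$, so this matrix has norm at most $Cd$. The same holds for $\sum_x\mathbb EZ_x^TZ_x$. Matrix Bernstein gives the norm bound in item 2.

To evaluate $\bar N$, put $\chi(t)=\eta^{-1}\mathbb P\{t+\sigma_{r'}\xi_{r'}\in(\epsilon,\epsilon+\eta]\}\in[0,C]$. Then $\bar N_{uv}$ equals $\eta\prod_{j\ne r,s}|A_j|$ times the average of

$$\chi\Big(\sigma_r\lambda_u+\sigma_s\lambda_v+\sum_{j\ne r,s,r'}\sigma_j\lambda_{v_j}\Big)$$

over the indices $v_j\in A_j$. Given $\lambda_u$ and $\lambda_v$, this average has mean $\phi^\sigma_{rs}(\lambda_u,\lambda_v)+o(1)$. Changing one other eigenvalue changes it by $O(1/q)$. By the bounded differences inequality, it is within $q^{-1/3}$ of its mean except with probability $2e^{-cq^{1/3}}$. A union bound over $u,v$ completes item 2.

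**Degrees.** The count in item 1 is a row sum of $N^\sigma_{rs}$. Conditionally, it is a sum of independent variables in $[0,C]$ with total mean at most $Cd$. It therefore deviates from that mean by $O(\sqrt{d\ell})=o(d)$, except with probability $O(q^{-2})$. The bounded differences argument, now averaging over $A_s$ too, evaluates the mean as $2^{-b}d(w_r(\lambda_v)+o(1))$.

This argument also applies with the root $o_k$ in place of $v\in A_{2k-1}$. Since $w_{2k-1}(0)>0$, item 3 follows. ∎

For $f\in\mathbb R^{V^\circ}$, write $|f|_m=(\frac1{Kq}\sum_v|f_v|^m)^{1/m}$. Call $f$ *reduced* if it is orthogonal to $\lambda$ and to the indicator of each $V_k^\circ$.

**Lemma 6 (Spectral Gap).** *Let $d=\ell^2$. With high probability, every reduced $f$ satisfies*

$$\sum_{a\in E_d}\langle a,f\rangle^2\ge c\,dq\,|f|_2^2 .$$

*Proof.* Let $\rho_{(r)}$ be the density of class $r$, and let $\Omega_\sigma=\{t\in(1,z)^{2K}:\sum\sigma_rt_r=0\}$. On the Hilbert space $\bigoplus_rL^2(\rho_{(r)})$, define

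$$Q(F)=\sum_\sigma\int_{\Omega_\sigma}\Big(\sum_r\sigma_rF_r(t_r)\Big)^2\prod_r\rho_{(r)}(t_r)\,dt_1\cdots dt_b .$$

Expanding the square gives

$$Q(F)=\sum_\sigma\mathbb E\Big[\sum_rw_r(\xi_r)F_r(\xi_r)^2+\sum_{r\ne s}\sigma_r\sigma_s\phi_{rs}^\sigma(\xi_r,\xi_s)F_r(\xi_r)F_s(\xi_s)\Big].$$

The operator of $Q$ is nonnegative. It is the sum of a multiplication operator bounded below by $c$ and a compact operator. Its essential spectrum therefore avoids $0$, and

$$Q(F)\ge c\inf_{G\in\ker Q}\|F-G\|^2 .\tag{4}$$

We next find the kernel. If $Q(G)=0$, then $\sum\sigma_rG_r(t_r)=0$ almost everywhere on $\Omega_\sigma$. Differentiating along $\sigma_re_r-\sigma_se_s$, in the sense of distributions, gives $G_r'(t_r)=G_s'(t_s)$. Near any diagonal point $(t,\dots,t)\in\Omega_\sigma$, the coordinates $t_r$ and $t_s$ vary independently. Hence all the $G_r'$ equal one constant near $t$, and so on all of $(1,z)$. Varying $\sigma$ shows that $G_{2k-1}$ and $G_{2k}$ have the same intercept. The kernel thus consists of the functions $G_{2k-1}(t)=G_{2k}(t)=\alpha t+\beta_k$.

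Finally, cut $[1,z]$ into $|A_r|$ intervals of equal $\rho_{(r)}$-mass and match them, in order, with the eigenvalues of class $r$. By the Glivenko–Cantelli theorem and the lower bound on the density, with high probability each eigenvalue is within $o(1)$ of every point of its interval. Let $F_r$ equal $f_v$ on the interval of $v$. Then $\|F\|^2=(2K+o(1))|f|_2^2$. Because $f$ is reduced, the projection of $F$ onto $\ker Q$ has norm $o(1)|f|_2$. Lemma 5 and uniform continuity give

$$\sum_{a\in E_d}\langle a,f\rangle^2=2^{-b-1}dq\,\big(Q(F)+o(1)|f|_2^2\big),$$

uniformly in $f$. Now apply (4). ∎

### 1.3 Proof of Theorems 2(a) and 3: Upper Bounds

By Lemma 1, it suffices to show that, with high probability, every $\epsilon$-compatible $y$ satisfies

$$\|y-\lambda\|_\infty\le C_\kappa(\epsilon+q^{-b+\kappa}),\qquad\text{and}\qquad\|y-\lambda\|_\infty\le C\ell^{5/2}\Delta_q\ \text{ if }\epsilon\le q^{-b}.\tag{5}$$

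We take $\epsilon=0$ for Theorem 2(a) and $\epsilon=\epsilon_n$ for Theorem 3. We may assume $\kappa\le1/2$. Only $O(\sqrt\ell)$ deterministic values of $d$ occur below, so Lemma 5 holds for all of them with high probability.

By least squares, write

$$y_v=\alpha\lambda_v+\beta_k+f_v\qquad(v\in V_k^\circ),$$

with $f$ reduced. Since $y\ge0$, $\sum y_v\le Kqz$ and $\operatorname{Var}_{V_k^\circ}(\lambda)\ge c$ with high probability, the regression slope satisfies $|\alpha|\le C$. Set $f_{o_k}=-\beta_k$, so that the decomposition also holds at the roots. Norms of $f$ will always refer to $V^\circ$. Compatibility gives

$$\langle a,f\rangle\ge-\gamma_d,\quad\text{where }\gamma_d=C(\epsilon+dq^{-b}),\qquad\text{whenever }\epsilon<g(a)\le\epsilon+dq^{-b}.\tag{6}$$

**Level sets expand.** Let $\nu(t)=|\{v\in V^\circ:|f_v|\ge t\}|$. We claim that, for $t>0$,

$$\nu(t)\ge c_0\min\Big\{q,\ \frac d\ell\,\nu(bt+\gamma_d)\Big\}.\tag{7}$$

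Let $S$ and $T$ be the level sets at heights $bt+\gamma_d$ and $t$. By Lemma 5, each $v\in S$ lies in at least $cd$ members of $E_d$ in which its sign is opposite to that of $f_v$. By (6), one of the other $b$ indices of each such member lies in $T$. Item 2 of Lemma 5 then gives

$$cd|S|\le C\frac dq|S||T|+C\sqrt{d\ell|S||T|}.$$

One of the two terms on the right is at least half of the left side, which proves (7).

**Bound $|f|_2$.** Take $d=\ell^2$ and $\gamma=\gamma_d$. By Chebyshev's inequality, $t_0=C|f|_2+\gamma$ satisfies $\nu(t_0)<c_0q$. For $t\ge t_0$, (7) gives $\nu((b+1)t)\le\nu(t)/(c_0\ell)$. Summing over the levels $(b+1)^jt_0$ yields $|f|_4\le Ct_0$ for large $q$.

Let $Z=\langle a,f\rangle$, where $a$ is uniform in $E_d$. Note that $|E_d|\asymp dq$. By item 1 of Lemma 5, each index appears $O(d)$ times, and its positive and negative appearances differ in number by $o(d)$. By (6), $|Z|\le Z+2\gamma$. Therefore

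$$\mathbb E|Z|\le2\gamma+o(1)|f|_2,\qquad\mathbb EZ^4\le C|f|_4^4\le C(|f|_2+\gamma)^4 .$$

Lemma 6 and Hölder's inequality give

$$c|f|_2^2\le\mathbb EZ^2\le C\big(\gamma+o(1)|f|_2\big)^{2/3}\big(|f|_2+\gamma\big)^{4/3}.$$

For large $q$, this forces $|f|_2\le C\gamma$. Hence $t_0\le C(\epsilon+\ell^2q^{-b})$.

**Bound $\|f\|_\infty$.** Given values $d_0,d_1,\dots$, put $t_{j+1}=bt_j+\gamma_{d_j}$. Since $\nu(t_j)<c_0q$, (7) gives

$$\nu(t_{j+1})\le\frac{\ell}{c_0d_j}\,\nu(t_j).$$

First take every $d_j=q^\kappa$. The level set is then empty after $O(1/\kappa)$ steps, so $\|f\|_\infty\le C_\kappa(\epsilon+q^{-b+\kappa})$.

If $\epsilon\le q^{-b}$, take instead $d_j=\ell^2b^j$. Then

$$t_j\le C(j+1)b^j\ell^2q^{-b},\qquad\nu(t_j)\le Kq\,b^{-j(j-1)/2}.$$

The second bound is less than $1$ at $j=\lceil\sqrt{2\log(Kq)/\log b}\rceil+1$, and all the $d_j$ used are at most $\sqrt q$. Hence $\|f\|_\infty\le C\ell^{5/2}\Delta_q$.

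**Bound the affine part.** Item 3 of Lemma 5 and (6), used with both signs, give $|\beta_k|\le b\|f\|_\infty+\gamma$. From $\sum y_v=\sum\lambda_v$ we obtain $(\alpha-1)\sum\lambda_v=-q\sum\beta_k$, so $|\alpha-1|\le\max_k|\beta_k|$. Thus $\|y-\lambda\|_\infty\le C(\|f\|_\infty+\gamma)$, which proves (5). ∎

### 1.4 Proof of Theorem 2(b): Lower Bound

We first record how a perturbed spectrum yields a twin.

**Lemma 7 (Building a Twin).** *Let the nonzero $\lambda_v$ lie in $(1,z)$, and let $\lambda'$ vanish at the roots. Suppose that:*

- *each $L_k'=\sum_{v\in V_k}\lambda_v'u_vu_v^T$ is a Laplacian;*
- *$2|\lambda_v'-\lambda_v|\le\min(\lambda_v-1,z-\lambda_v)$ for $v\in V^\circ$;*
- *$|\langle a,\lambda'-\lambda\rangle|\le|g(a)|/2$ for every comparison $a$.*

*Then $L'$ is a twin satisfying (A1), and its response is $2B$-regular if $h$ is $B$-regular.*

*Proof.* Let $\varphi$ be the continuous piecewise linear function that sends each $\lambda'_{\mathbf i}$ to $\lambda_{\mathbf i}$ and is the identity outside $(1,Kz)$. By the last two conditions, it is well defined and its slopes lie in $[2/3,2]$. Take $h'=h\circ\varphi$. ∎

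Now set

$$\theta=\ell^{-1/4},\qquad\mu=b-2\theta,\qquad R=\Big\lfloor\big(1-2\theta\sqrt{\log b}\big)\sqrt{2\ell/\log b}\Big\rfloor,$$

$$d=\mu^R,\qquad D=dq^{-b},\qquad M=q\,d^{-2/\theta}.$$

These choices give

$$D\ge e^{-C\ell^{1/4}}\Delta_q,\qquad\log M\ge\big(1-2\theta\sqrt{2\log b}\big)\ell .\tag{8}$$

A *tie* is a comparison with $0<g(a)\le D$. It is *tight* if $g(a)\le q^{-b}/\ell$. When we say that a tie meets, covers or lies in a set of indices, we refer to its support.

Almost surely no comparison has gap zero. Only $O(q^{b-1})$ comparisons have fewer than $b+1$ indices or contain two roots. Each is a tie with probability $O(D)$, so with high probability none of them is a tie. Also with high probability, no eigenvalue is within $D$ of $1$ or $z$.

**Step 1: ties are sparse.** Consider $m$ linearly independent comparisons. Each sums to zero on every $V_k$, so they stay independent when restricted to $V^\circ$. They therefore have an $m\times m$ minor on $V^\circ$ that is a nonzero integer. Conditioning on the other eigenvalues shows that all $m$ gaps lie in $(0,\eta]$ with probability at most $(C\eta)^m$.

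Let $m\le q/2$ and $m\le s\le(b+1)m$. The expected number of independent families of $m$ comparisons with gaps in $(0,\eta]$ that cover at most $s$ indices is at most

$$\binom{|V|}{\lfloor s\rfloor}\frac{s^{(b+1)m}}{m!}(C\eta)^m\le(Cq^b\eta)^m(q/m)^{s-bm}.\tag{9}$$

With high probability, the following three properties hold.

*(P1) Any $m$ independent ties, $1\le m\le M$, cover more than $(b-\theta)m$ indices.* With $\eta=D$ and $s=(b-\theta)m$, the bound (9) is at most $(C/d)^m$. Its sum over $m\ge1$ tends to zero.

*(P2) For every index $v$ and $0\le j\le R$, the ties through $v$ with gap at most $D\mu^{-j}$ cover at most $C\ell\mu^{R-j}$ indices.* Put $m=\lceil\ell\mu^{R-j}\rceil$. The probability that $m$ of these ties are independent is at most $(C\mu^{R-j})^m/m!\le(C/\ell)^m\le q^{-2}$. Take a union bound over $v$ and $j$, and note that a basis of a family covers the same indices as the whole family.

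*(P3) Each connected component of the hypergraph of tight ties has at most $b\lceil\ell\rceil+1$ indices.* In a larger component, we could choose $m=\lceil\ell\rceil$ tight ties in sequence, each meeting the earlier ones and adding a new index. They would be independent and cover at most $bm+1$ indices. By (9), this has probability at most $q(C/\ell)^m\to0$.

From now on the argument is deterministic.

**Step 2: two consequences of (P1).** The first is the $\ell_1$ inequality for expanders (compare Berinde et al., 2008). For any family of at most $M$ independent ties and any real coefficients,

$$\Big\|\sum_ac_aa\Big\|_1\ge(\mu-1)\sum_a|c_a| .\tag{10}$$

Indeed, the coordinate at $v$ has absolute value at least $2\max_{a\ni v}|c_a|-\sum_{a\ni v}|c_a|$. Applying (P1) to $\{a:|c_a|>t\}$ and integrating over $t$ gives $\sum_v\max_{a\ni v}|c_a|\ge(b-\theta)\sum|c_a|$. Finally, $2(b-\theta)-(b+1)=\mu-1$.

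The second is a closure property, of the kind used in proof complexity (for example, Alekhnovich et al., 2005). Call a set *closed* if it contains every tie that has at least two indices in it. Every nonempty $S$ with $|S|\le M/2$ lies in a closed set of size at most $2b|S|$.

To see this, add violating ties one at a time. Each adds between $1$ and $b-1$ new indices, so the added ties are independent. If $m=2|S|$ of them could be added, they would cover at most $|S|+(b-1)m=(b-\frac12)m$ indices, contrary to (P1).

**Step 3: the support of the cascade.** Let $T_0$ be the set of roots, which is closed. For $j<R$, add to $T_j$ all ties that meet it and have gap at most $D\mu^{-j}$. Let $T_{j+1}$ be a closed set containing the result, as given by Step 2. Let $T$ be the union of $T_R$ with all components of tight ties that meet it.

By (P2), $|T_{j+1}|\le C\ell\mu^{R-j}|T_j|$. By (P3), $|T|\le C\ell|T_R|$. Inductively, every set in the construction has size at most $(C\ell)^{R+1}b^{R(R+1)/2}$. The logarithm of this number is at most

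$$\big(1-4\theta\sqrt{\log b}+o(\theta)\big)\ell .$$

By (8), all the sets have size at most $M/2$ for large $q$. This also justifies each use of Step 2.

**Step 4: a linear program.** Go through the ties lying in $T$ in order of increasing gap, and keep each one that is independent of those already kept. This gives a basis $\mathcal B$ with $|\mathcal B|\le|T|\le M$. Let $\mathcal C$ be the set of ties that meet $T$ but do not lie in it. No member of $\mathcal C$ is tight.

Put $\pi=\frac1K\sum_ke_{o_k}$. Over vectors $f\in\mathbb R^V$ supported on $T$, consider

$$\max\ \langle\pi,f\rangle\quad\text{subject to}\quad\|f\|_\infty\le\frac D{4K},\qquad|\langle a,f\rangle|\le\frac{g(a)}6\ \ (a\in\mathcal B\cup\mathcal C).\tag{11}$$

Every feasible $f$ satisfies

$$|\langle a,f\rangle|\le|g(a)|/2\qquad\text{for every comparison }a.\tag{12}$$

To check this, we may assume $g(a)>0$. If $g(a)>D$, use the bound on $\|f\|_\infty$. Ties in $\mathcal C$ and ties disjoint from $T$ need no argument. A tie lying in $T$ is a combination of members of $\mathcal B$ with no larger gap. By (10), the coefficients have $\ell_1$ norm at most $(b+1)/(\mu-1)\le3$, which gives (12).

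**Step 5: the value of (11) exceeds $D/\ell^2$.** Suppose it does not. By linear programming duality, there are $\zeta\in\mathbb R^T$ and coefficients $c_a$, $a\in\mathcal B\cup\mathcal C$, such that

$$\pi=\zeta+\sum_ac_aa\ \text{ on }T,\qquad\|\zeta\|_1\le\frac{4K}{\ell^2},\qquad\sum_a|c_a|g(a)\le\frac{6D}{\ell^2}.\tag{13}$$

Let $m_j$ be the sum of $|c_a|$ over the ties lying in $T_j$. These ties belong to $\mathcal B$, and $m_0=0$.

Fix $j<R$. Since $T_j$ is closed, a tie that meets $T_j$ without lying in it has exactly one index there. Such a tie either lies in $T_{j+1}$ or has gap above $D\mu^{-j}$. Restricting (13) to $T_j$ therefore gives

$$\Big\|\pi-\sum_{a\subseteq T_j}c_aa\Big\|_1\le m_{j+1}-m_j+C\mu^j/\ell^2 .$$

The left side equals $1$ for $j=0$. By (10), it is at least $(\mu-1)m_j-1$ for every $j$. Hence

$$m_1\ge1-C/\ell^2,\qquad m_{j+1}\ge\mu m_j-1-C\mu^j/\ell^2 .$$

Divide by $\mu^j$ and sum. Since $\mu\to b\ge3$, for large $q$ we obtain

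$$\frac{m_R}{\mu^{R-1}}\ge1-\frac1{\mu-1}-\frac{CR}{\ell^2}\ge\frac13,\qquad\text{so}\qquad m_R\ge\frac d{3b}.$$

On the other hand, every tie in $\mathcal C$ has gap above $D/(d\ell)$, so (13) gives $\sum_{a\in\mathcal C}|c_a|\le6d/\ell$. Applying (10) and (13) on all of $T$,

$$m_R\le\Big\|\sum_{a\in\mathcal B}c_aa\Big\|_1\le1+\|\zeta\|_1+b\sum_{a\in\mathcal C}|c_a|\le2+\frac{6bd}\ell .$$

The two bounds on $m_R$ contradict each other for large $q$.

**Step 6: the twin.** Let $f$ solve (11), and set

$$\lambda_v'=\lambda_v+f_v-f_{o_k}\qquad(v\in V_k).$$

Then $\lambda'$ vanishes at the roots, $\|\lambda'-\lambda\|_\infty\le D/4$, and $\langle a,\lambda'-\lambda\rangle=\langle a,f\rangle$ for every comparison. Each entry of $L_k$ changes by at most $D/4<q^{-2}$. The new weights are therefore positive, and the row sums are still zero. By (12), Lemma 7 applies.

It remains to bound the distance. Since $|T|\le M\le q/d$,

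$$\tau-\tau'=K\langle\pi,f\rangle-\frac1{q+1}\sum_vf_v\ \ge\ \frac{KD}{\ell^2}-\frac Dd\ \ge\ \frac D{\ell^2}.$$

The difference $\lambda'-\lambda$ is constant on $U=V_1\setminus T$. This set omits only $o(q)$ indices of $V_1$, so $\operatorname{Var}_U(\lambda)\ge c$ on the high-probability event that $\operatorname{Var}_{V_1}(\lambda)\ge 2c$. Now (1) gives $\operatorname{dist}(L,L')\ge cD/\ell^2$, and (8) completes the proof. ∎

### 1.5 Proof of Theorem 4: Worst-Case Resolution

**Part (a).** Let $y$ be $\epsilon$-compatible, and suppose $\omega=(2K+1)(\epsilon+\delta)$ is below a small constant. By Lemma 1, it suffices to prove $\|y-\lambda\|_\infty\le C\omega$.

Put $\Lambda=1+\|y\|_\infty$, and write $\approx$ for equality up to $C\Lambda\omega$. For $t\in[1,z]$, let $Y_k(t)=y_v$, where $v\in V_k^\circ$ has an eigenvalue nearest to $t$. Let $Y_k(0)=0$. For any choice of nearest indices, compatibility gives

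$$\sum_ks_k\ge\sum_kt_k+\omega\quad\Longrightarrow\quad\sum_kY_k(s_k)\ge\sum_kY_k(t_k)-\omega.\tag{14}$$

Let $s,s'\in[1,z]$ with $|s-s'|\le\omega$, and let $l\ne k$. By (14),

$$Y_k(s)-Y_k(s')\le Y_l(t+2\omega)-Y_l(t)+\omega\qquad(1\le t\le z-2\omega).$$

Average over $t=1,1+2\omega,1+4\omega,\dots$. The right side telescopes, and by symmetry $Y_k(s)\approx Y_k(s')$. The same argument gives $y_v\approx Y_k(\lambda_v)$ for every $v\in V_k^\circ$, even when eigenvalues repeat.

Now suppose $\sum s_k=\sum t_k$, with all arguments in $[1,z]$. We can raise some $s_k$ or lower some $t_k$ by $\omega$ without leaving the interval. Then (14), the previous paragraph and symmetry give

$$\sum_kY_k(s_k)\approx\sum_kY_k(t_k).\tag{15}$$

Put $z'=z-1/(K-1)$. By (A1), $z'$ is an interior point of $[1,z]$ and can be moved by $\omega$ in either direction. Hence (15) also holds for $s=(1,z',\dots,z')$ and $t=(0,z,\dots,z)$, and likewise with the first coordinate in any other position.

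By (15), every increment $Y_k(t+u)-Y_k(t)$ within $[1,z]$ is $\approx Y_1(1+u)-Y_1(1)$. For $k=1$, one compares through a second factor. We finish with the doubling argument of Hyers (1941). Choose $\alpha$ so that

$$\psi(u)=Y_1(1+u)-Y_1(1)-\alpha u$$

vanishes at $u=z-1$. Then $\psi(2u)\approx2\psi(u)$ for $u\le(z-1)/2$, and $\psi(u)\approx-\psi(z-1-u)$ for all $u\in[0,z-1]$. Thus $\sup|\psi|\le\frac12\sup|\psi|+C\Lambda\omega$, which means $\psi\approx0$.

It follows that $Y_k(t)\approx Y_k(1)+\alpha(t-1)$. The case of (15) with a zero coordinate gives $Y_k(1)\approx(K-1)\alpha(z-z')=\alpha$. Hence $y_v\approx\alpha\lambda_v$ for all $v$. Summing over $v$ gives $\alpha\approx1$, so $\|y-\lambda\|_\infty\le C\Lambda\omega$. In particular $\Lambda\le1+z+C\Lambda\omega$, and so $\Lambda\le C$ when $\omega$ is small.

**Part (b).** Put $\delta'=\delta/4$. By Section 5.1, there is a Laplacian $L_0$ whose nonzero eigenvalues are the multiples of $\delta'$ in $[1+\delta',z-\delta']$, with multiplicities that differ by at most one. Let

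$$L_1=L_0+\tfrac{\delta'}{10}P,\qquad L_1'=L_0+\tfrac{3\delta'}{20}P,\qquad L_k=L_k'=L_0\quad(k\ge2).$$

Both products are $\delta$-dense. Every gap of $L$ has the form $\delta'(j+s/10)$ with $j\in\mathbb Z$ and $s\in\{0,\pm1\}$. In $L'$ this gap changes by $\delta's/20$, which is at most half of it in absolute value. Lemma 7 therefore applies.

Finally, $\tau'-\tau\ge\delta'/40$ and $\operatorname{Var}_{V_2}(\lambda)\ge c$. Applying (1) with $U=V_2$ gives $\operatorname{dist}(L,L')\ge c\delta$. ∎
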